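\documentclass[10pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\title{Minimal Signal Strength for Automatic Relevance Determination\\ with Correlated Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Automatic relevance determination (ARD) can be made sparser by inflating the noise variance, by adding a hierarchical prior, or by sequential thresholding. These devices behave alike for orthogonal features. We study the coefficient size that they need for exact support recovery when the features are correlated, and obtain upper and lower bounds that match up to constants. The setting is linear regression with Gaussian noise of known variance, $d$ features and at most $s\le d/2$ active terms. We take the worst case over libraries with condition number at most a fixed $\kappa>1$, and over local maxima of the evidence. In units of the standard error, variance inflation needs coefficients of order $\sqrt{s\log d}$. Thresholding has a transition at $\kappa=\sqrt2$. It needs $\sqrt{\log d}+s^{1/4}$ below this value and $\sqrt d$ above it, even for a single active term. For large enough $\kappa$, the $\sqrt d$ requirement persists when the evidence is maximized globally. No combination of inflation, pruning and a nonincreasing prior on the variances recovers the signs below order $s^{1/4}$. An explicit improper prior, whose density eventually increases, attains the optimal order $\sqrt{\log d}$ for every $\kappa$.
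\end{abstract}

\section{Introduction}

Automatic relevance determination, also called sparse Bayesian learning, gives each coefficient of a linear model its own prior variance and fits these variances by maximizing the evidence \cite{neal,tipping,wipf}. In nonlinear system identification it is used to choose the terms of a differential equation from a library of candidates \cite{zhanglin,rudy}. The object of interest there is the list of selected terms.

Even with orthogonal features, ARD retains each irrelevant term with probability about $0.32$, whatever the noise level \cite{yee,rudy}. Rudy and Sapsis \cite{rudy} studied five remedies: variance inflation, hierarchical priors, and three forms of sequential thresholding. For orthogonal features of equal norm they showed that all five share one curve of false positive against false negative rates. Their experiments show differences once the features are correlated, and they leave the analysis of that case open. Yee and Atchad\'e \cite{yee} proved that thresholded ARD recovers the support for orthogonal designs, and asked to which other designs this extends.

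Other work treats different aspects of the problem. Aravkin et al.\ \cite{aravkin} study mean squared error. Ament and Gomes \cite{ament} relate a noiseless limit of ARD to stepwise regression. Li, Dong and Zeng \cite{li} study how hierarchical priors affect stationary points, and Majumdar \cite{majumdar} considers support consistency for designs arising from coalition structures. Xiao and Slock \cite{xiao} describe a typical coordinate for i.i.d.\ Gaussian designs, under regularity assumptions on the stationary branch. We know of no matching bounds on the signal strength that these methods need over a class of correlated libraries.

This paper gives such bounds for libraries with $d$ columns and condition number at most a fixed $\kappa>1$, with known noise variance. Least squares followed by a threshold recovers the support in this class once the active coefficients exceed a multiple of $\sqrt{\log d}$ standard errors, and no method does better. We show that ARD can need polynomially more, for two separate reasons.

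The first reason is shrinkage. ARD biases an active coefficient of size $\beta$ by about $1/\beta$, and correlation can concentrate $s$ such biases on one feature. For every $\kappa>1$ this forces $\beta\gtrsim\sqrt{s\log d}$ under variance inflation and $\beta\gtrsim s^{1/4}$ under thresholding.

The second reason is that the many small false positives can act together. For $\kappa<\sqrt2$ we prove that they do no harm, and thresholding succeeds at $\sqrt{\log d}+s^{1/4}$. For every $\kappa>\sqrt2$ there are libraries on which a local maximum of the evidence deletes the only active term, although that term is of order $\sqrt d$ standard errors. For sufficiently large $\kappa$, the global maximum reduces such a term to order one about half of the time. Thus bounded condition number does not suffice to extend the guarantee of \cite{yee}, and neither does better optimization. Finally, one hierarchical prior removes both effects.

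Several ingredients have precedents. Our example for the first effect is of the kind used to violate the irrepresentable condition for the Lasso \cite{zhaoyu}. A requirement of order $\sqrt{s\log d}$ also appears for the adaptive Lasso \cite{geer}. The prior of Section \ref{sec:new} imitates the minimax concave penalty, and its analysis follows the convexity argument of Zhang \cite{zhang}. Hierarchical forms of that penalty appear in \cite{straw}, and increasing priors on a variance in \cite{chung}.

Section \ref{sec:setup} defines the methods and the recovery criterion. Sections \ref{sec:reg} and \ref{sec:thr} treat regularization and thresholding. Section \ref{sec:comp} compares them, and Section \ref{sec:disc} lists what remains open. Three longer proofs are given in the appendices.

\section{Setup}\label{sec:setup}

We observe $y=\Theta\xi+\nu$ with $\nu\sim\mathcal N(0,I_m)$, having scaled the known noise variance to one. Except in Section \ref{sec:rip}, the library $\Theta\in\R^{m\times d}$ has $m\ge d$ and all its singular values lie in $[\kappa^{-1},1]$. Deleting columns preserves this property. The support $S$ of $\xi$ has at most $s$ elements, where $1\le s\le d/2$, and $|\xi_i|\ge\beta$ on $S$. Write
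\[
G=\Theta^T\Theta,\qquad C=G^{-1},\qquad b=C\Theta^Ty\sim\mathcal N(\xi,C).
\]
Since $I\preceq C\preceq\kappa^2I$, every standard error lies in $[1,\kappa]$.

Throughout, $d$ is sufficiently large in terms of $\kappa$, and the constants in $\lesssim$ and $\asymp$ depend only on $\kappa$. ``With high probability'' means with probability tending to one as $d\to\infty$, uniformly in $s$. Unmarked norms are Euclidean or spectral.

\subsection{Stationary points}

For prior variances $\gamma\in[0,\infty)^d$, $\Gamma=\diag(\gamma)$ and an inflation factor $\alpha\ge1$, the negative log evidence is, up to constants,
\[
L_\alpha(\gamma)=\log|\Sigma_y|+y^T\Sigma_y^{-1}y,\qquad \Sigma_y=\alpha I+\Theta\Gamma\Theta^T.
\]
Put $A=\Theta^T\Sigma_y^{-1}\Theta=(\alpha C+\Gamma)^{-1}$, $c_i=A_{ii}$ and $z=\Theta^T\Sigma_y^{-1}y=Ab$. The posterior mean is $\mu=\Gamma z$, and the posterior covariance is $\Sigma_\xi=\Gamma-\Gamma A\Gamma$. The following identities are standard \cite{faul,wipf}:
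\begin{equation}\label{eq:basic}
\frac{\partial L_\alpha}{\partial\gamma_i}=c_i-z_i^2,\qquad b=\mu+\alpha Cz,\qquad r:=\Theta^T(y-\Theta\mu)=\alpha z .
\end{equation}
Because $A\preceq(\alpha I+\Gamma)^{-1}$ and $A_{ii}\ge1/(A^{-1})_{ii}$, we may write
\begin{equation}\label{eq:v}
c_i=\frac1{\gamma_i+\alpha v_i},\qquad 1\le v_i\le C_{ii}\le\kappa^2 .
\end{equation}
Call feature $i$ \emph{active} in a fit if $\gamma_i>0$. A point is \emph{stationary} for $L_\alpha$ if $z_i^2\le c_i$ for all $i$, with equality for active $i$. An active feature then has $|r_i|=\alpha/\sqrt{\gamma_i+\alpha v_i}$ and $|\mu_i|=\gamma_i/\sqrt{\gamma_i+\alpha v_i}$. Hence every stationary point satisfies
\begin{equation}\label{eq:stat}
|r_i|\le\sqrt\alpha,\quad 0\le r_i\mu_i\le\alpha,\quad \mu_i^2\le\gamma_i,
\qquad\text{and}\qquad |r_i|\ge\frac{\alpha}{|\mu_i|+\kappa\sqrt\alpha}\ \text{ if }\gamma_i>0 .
\end{equation}

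\subsection{Methods and minimal signal strength}

We use the names of \cite{rudy}. \emph{ARDvi} minimizes $L_\alpha$ and returns the active features. \emph{ARDr} does the same with $L_1+h$, where $e^{-h/2}$ is a prior density for $\gamma$. \emph{STSBL} minimizes $L_1$, deletes the inactive features and those whose score is below a threshold $\tau$, and repeats on the remaining columns until nothing is deleted. Up to increasing transformations, the scores of its three versions are
\[
|\mu_i|\quad\text{(M-STSBL)},\qquad
\frac{\mu_i^2}{\Sigma_{\xi,ii}}+\log\Sigma_{\xi,ii}\quad\text{(L-STSBL)},\qquad
\frac{\mu_i^2}{\Sigma_{\xi,ii}}\quad\text{(MAP-STSBL)}.
\]
The first is due to \cite{zhanglin}. We also consider STSBL with $L_\alpha$ in place of $L_1$.

A \emph{run} of a method may use any local minimizer in each fit. A method \emph{succeeds at level} $\beta$ if it has a tuning, depending only on $(d,s,\kappa,\beta)$, with the following property. For all $\Theta$ and $\xi$ as above, with probability at least $3/4$, every run returns $S$. The \emph{minimal signal strength} $\beta^*$ is the infimum of these levels.

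Our upper bounds give more than this. They cover all stationary points, recover the signs, and fail with probability $O(1/d)$. Our lower bounds allow the tuning to depend on the data.

Every method obeys the classical bound
\begin{equation}\label{eq:info}
\beta^*\ge\sqrt{\log d}.
\end{equation}
To see this, take $\Theta=I$ and $\xi=\sqrt{\log d}\,e_J$ with $J$ uniform. The Bayes rule selects the largest entry of $y$. It is wrong with high probability, since the largest null entry is $(1+o(1))\sqrt{2\log d}$.

\subsection{Two tools}

Let $b^S$ be the least squares fit on $S$, extended by zeros. Put $r^\circ=\Theta^T(y-\Theta b^S)$, so that $r^\circ_S=0$, and let $\eta=2\sqrt{\log d}$. By a union bound, the event
\[
\mathcal E=\{\|r^\circ\|_\infty<\eta,\ \ \|b^S-\xi\|_\infty<\kappa\eta\}
\]
has probability at least $1-2/d$. The difference $\Delta=\mu-b^S$ satisfies $G\Delta=r^\circ-r$, and therefore
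\begin{equation}\label{eq:oracle}
\kappa^{-2}\|\Delta\|^2\le-\sum_{i\in S}\Delta_ir_i+\sum_{j\notin S}\mu_j(r^\circ_j-r_j).
\end{equation}

For the lower bounds we construct libraries with at most $d/2+1$ columns and complete them by \emph{padding}. Padding columns are unit vectors, orthogonal to all other columns, with coefficient zero. Each forms its own scalar problem. At a stationary point of $L_\alpha$, such a column is active exactly when $b_j^2>\alpha$, and then $\mu_j=b_j-\alpha/b_j$. With high probability some padding column has $|b_j|\ge\sqrt{\log d}+1$.

Let $\varepsilon=\min\{1/2,(\kappa^2-1)/2\}$. The \emph{star} has a hub, numbered $0$, and leaves $1,\dots,n$. It is the library $C^{-1/2}$ with
\[
C_{ii}=1+\varepsilon,\qquad C_{0i}=C_{i0}=\varepsilon/\sqrt n\quad(i\ge1),
\]
and all other entries zero. The eigenvalues of $C$ lie in $[1,1+2\varepsilon]\subset[1,\kappa^2]$. Equation \eqref{eq:basic} becomes
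\begin{equation}\label{eq:star}
b_i=x_i+\frac{\alpha\varepsilon}{\sqrt n}z_0\quad(i\ge1),\qquad
b_0=x_0+\frac{\alpha\varepsilon}{\sqrt n}\sum_{i=1}^nz_i,
\qquad x_i:=\bigl(\gamma_i+\alpha(1+\varepsilon)\bigr)z_i .
\end{equation}
In the \emph{null-hub example} we take $n=s$, $\xi_0=0$ and $\xi_i=\beta$ on the leaves. If $\beta^2/\log(2s)\to\infty$, then with high probability
\begin{equation}\label{eq:F}
\beta/2\le b_i\le2\beta\quad(1\le i\le s),\qquad |b_0|\le\min\{\beta,\sqrt{\log d}\}.
\end{equation}

\begin{lemma}\label{lem:star}
In the null-hub example, assume \eqref{eq:F}. At any stationary point of $L_\alpha$ at which all leaves are active, $\max\{|\mu_i|,\sqrt\alpha\}\le4\beta$ for every leaf, and
\[
-\mu_0\ge\frac{\varepsilon\alpha\sqrt s}{4\beta}-2\sqrt\alpha-|b_0| .
\]
\end{lemma}

\begin{proof}
For a leaf, $z_i^2=c_i\ge1/(\gamma_i+\alpha(1+\varepsilon))$. So $z_ix_i\ge1$ and $|x_i|\ge\max\{|\mu_i|,\sqrt\alpha\}$. Since $|z_0|\le\alpha^{-1/2}$, we have $|b_i-x_i|\le\sqrt\alpha/2\le|x_i|/2$. Hence $0<x_i\le2b_i\le4\beta$ and $z_i\ge1/(4\beta)$. Now use the hub equation in \eqref{eq:star}, together with $|x_0-\mu_0|\le2\sqrt\alpha$.
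\end{proof}

\section{Regularization Based Methods}\label{sec:reg}

\subsection{Variance Inflation}

\begin{lemma}\label{lem:vi}
Let $\alpha=8\kappa^2\log d$ and $\beta\ge16\kappa^2\sqrt\alpha$. On $\mathcal E$, every stationary point of $L_\alpha$ satisfies $\|\mu-b^S\|\le16\kappa^2\alpha\sqrt s/\beta$.
\end{lemma}

\begin{proof}
Let $j\notin S$ be active, and write $|\mu_j|=\kappa\sqrt\alpha\,t$. By \eqref{eq:stat},
\[
|r_j|+\frac{|\mu_j|}{2\kappa^2}\ge\frac{\sqrt\alpha}\kappa\Bigl(\frac1{1+t}+\frac t2\Bigr)\ge\sqrt2\,\eta\Bigl(\sqrt2-\frac12\Bigr)>\eta .
\]
As $r_j$ and $\mu_j$ have the same sign, $\mu_j(r_j^\circ-r_j)\le\mu_j^2/(2\kappa^2)$. Then \eqref{eq:oracle} gives $\|\Delta\|\le2\kappa^2\|r_S\|$.

For $i\in S$ we have $|b_i^S|\ge\beta/2$. If $|\Delta_i|\le\beta/4$, then $|r_i|\le\alpha/|\mu_i|\le4\alpha/\beta$. Otherwise $|r_i|\le\sqrt\alpha\le4\sqrt\alpha|\Delta_i|/\beta$. Thus
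\[
\|\Delta\|\le\frac{8\kappa^2\alpha\sqrt s}{\beta}+\frac{8\kappa^2\sqrt\alpha}{\beta}\|\Delta\| ,
\]
and the last coefficient is at most $1/2$.
\end{proof}

\begin{theorem}\label{thm:vi}
For every $\kappa>1$, ARDvi has $\beta^*\asymp\sqrt{s\log d}$.
\end{theorem}

\begin{proof}
Take $\alpha=8\kappa^2\log d$ and $\beta\ge160\kappa^3\sqrt{\alpha s}$. On $\mathcal E$, Lemma \ref{lem:vi} gives $\|\Delta\|\le\sqrt\alpha/(10\kappa)$, so every feature in $S$ is active. An active $j\notin S$ would have $|r_j|\ge\sqrt\alpha/(1.1\kappa)$ by \eqref{eq:stat}. This contradicts $|r_j|\le\eta+\|\Delta\|\le0.81\sqrt\alpha/\kappa$.

For the lower bound, take the null-hub example with $\beta=\varepsilon\sqrt{s\log d}/13$. With high probability, the padding is inactive only if $\alpha\ge\log d$. If in addition the leaves are active and the hub is not, then Lemma \ref{lem:star} gives $\varepsilon\alpha\sqrt s/(4\beta)\le3\sqrt\alpha$. This means $\beta\ge\varepsilon\sqrt{s\log d}/12$, which is false.
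\end{proof}

\subsection{Sparsity Promoting Hierarchical Priors}

The priors used in \cite{rudy} and \cite{babacan} have nonincreasing densities, so that $h$ is nondecreasing. The second part of the next theorem covers all such priors. It allows $h$ to be nonseparable, nonsmooth and chosen after seeing the data. It also allows any inflation and any rule for pruning before the final fit.

\begin{theorem}\label{thm:barrier}
Let $\kappa>1$.
\begin{enumerate}
\item[(i)] ARDr with the exponential priors $h=\lambda\sum_i\gamma_i$, $\lambda\ge0$, has $\beta^*=\infty$ whenever $s>13/\varepsilon^2$.
\item[(ii)] Let $\beta=\frac12\sqrt\varepsilon\,(s-1)^{1/4}$. There are a library and a vector $\xi$, with $s$ nonzero entries all equal to $\beta$, such that the following has probability tending to one as $s\to\infty$. For no $\alpha\ge1$, no subset of the columns, and no $h$ that is nondecreasing in each coordinate does $L_\alpha+h$ have a local minimizer with $\sgn\mu=\sgn\xi$.
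\end{enumerate}
\end{theorem}

\begin{proof}
(i) Stationarity now reads $z_i^2\le c_i+\lambda$, with equality for active $i$. Take the null-hub example with $\beta$ arbitrarily large, assume \eqref{eq:F}, and suppose that a fit returns $S$. With high probability, inactive padding forces $1+\lambda\ge\log d$, and in particular $\lambda\ge1$. Thus $|z_0|\le\sqrt{2\lambda}$ and $|b_0|\le\sqrt{2\lambda}$. Each leaf has $|x_i|\ge|z_i|\ge\sqrt\lambda>|b_i-x_i|$, so $z_i$ has the sign of $b_i$ and $z_i\ge\sqrt\lambda$. Since $\gamma_0=0$, the hub equation gives $\varepsilon\sqrt{s\lambda}\le2.5\sqrt{2\lambda}$. That is, $s\le12.5/\varepsilon^2$.

(ii) Take the star with $n=s-1$ and give the hub and all leaves the coefficient $\beta$. Deleted columns correspond to $\gamma_i=0$. Decreasing a positive $\gamma_i$ does not increase $h$. So a local minimizer has $\partial L_\alpha/\partial\gamma_i\le0$, that is $z_i^2\ge c_i$, for every active $i$.

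If the signs are correct, then $z_0,\dots,z_n>0$, and \eqref{eq:star} gives $z_ib_i\ge z_ix_i\ge1$ for each leaf. Let $\bar b$ be the mean of $b_1,\dots,b_n$. By the inequality between harmonic and arithmetic means,
\[
b_0>\frac\varepsilon{\sqrt n}\sum_{i=1}^n\frac1{b_i}\ge\frac{\varepsilon\sqrt n}{\bar b}=\frac{4\beta^2}{\bar b}.
\]
This is impossible on the event that $b_0$ and $\bar b$ lie in $(0,2\beta]$, whose probability tends to one.
\end{proof}

\subsection{An Increasing Hierarchical Prior}\label{sec:new}

By Theorem \ref{thm:barrier}, a prior that passes the $s^{1/4}$ barrier for sign recovery must have a density that increases somewhere. Consider
\begin{equation}\label{eq:prior}
h(\gamma)=\sum_i\Bigl(\frac{\lambda a\gamma_i}{a+\gamma_i}-\log(a+\gamma_i)\Bigr),\qquad a=2\kappa^2,\quad\lambda=4\log d .
\end{equation}
This has the concave plus convex form allowed in \cite{rudy}. The concave term removes the false positives. The convex term cancels the growth of $\log|\Sigma_y|$, which is the source of the shrinkage.

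The prior is improper, and we allow $\gamma_i=\infty$, meaning a flat prior on $\xi_i$. To do so, use the coordinates $t_i=\gamma_i/(a+\gamma_i)\in[0,1]$. With $T=\diag(t)$ and $W=C(I-T)+aT$, the objective is, up to a constant,
\[
L_1+h=\log\det W+b^T(I-T)W^{-1}b+\lambda a\sum_it_i .
\]
Expansion in principal minors of $C$ shows that $\det W>0$ on the closed cube, so the objective is smooth there. Stationarity refers to this cube.

\begin{theorem}\label{thm:new}
Let $\kappa>1$ and $\beta\ge a\sqrt{\lambda+1}+\kappa\eta$. On $\mathcal E$, ARDr with the prior \eqref{eq:prior} has exactly one stationary point, namely $\gamma=\infty$ on $S$ and $\gamma=0$ elsewhere. The resulting posterior for $\xi_S$ is $\mathcal N(b^S_S,G_{SS}^{-1})$, as if $S$ were known. In particular $\beta^*\asymp\sqrt{\log d}$.
\end{theorem}

\begin{proof}
Let $u=W^{-1}b$. Then $z_i=(1-t_i)u_i$ and $\mu_i=at_iu_i$, so $|u_i|=|z_i|+|\mu_i|/a$. In the interior of the cube, \eqref{eq:basic} and \eqref{eq:v} give
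\[
\frac{\partial(L_1+h)}{\partial t_i}=a\,(\lambda+\vartheta_i-u_i^2),\qquad
\vartheta_i=\frac{(a-v_i)(a+\gamma_i)}{a^2(v_i+\gamma_i)}\in[0,1].
\]
By continuity the same formula holds on the boundary, with some $\vartheta_i\in[0,1]$. At a stationary point, therefore,
\begin{equation}\label{eq:mcp}
t_i>0\ \Rightarrow\ |u_i|\ge\sqrt\lambda=\eta,\qquad\qquad t_i<1\ \Rightarrow\ |u_i|\le\sqrt{\lambda+1}.
\end{equation}

If $j\notin S$ and $\mu_j\ne0$, then $|z_j|\ge\eta-|\mu_j|/a$, so $\mu_j(r_j^\circ-z_j)\le\mu_j^2/a$. If $i\in S$, then $|b_i^S|>a\sqrt{\lambda+1}$. So either $z_i=0$, or $|z_i|\le\sqrt{\lambda+1}-|\mu_i|/a\le|\Delta_i|/a$. Inequality \eqref{eq:oracle}, with $r=z$, now gives $\kappa^{-2}\|\Delta\|^2\le\|\Delta\|^2/a$. Hence $\mu=b^S$ and $z=r^\circ$.

It follows that $|u_j|<\eta$ off $S$ and $|u_i|>\sqrt{\lambda+1}$ on $S$, and \eqref{eq:mcp} identifies $t$. A stationary point exists by compactness. The lower bound on $\beta^*$ is \eqref{eq:info}.
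\end{proof}

\section{Thresholding Based Methods}\label{sec:thr}

The following is the main result.

\begin{theorem}\label{thm:main}
For each of M-STSBL, L-STSBL and MAP-STSBL,
\[
\beta^*\asymp
\begin{cases}
\sqrt{\log d}+s^{1/4} & \text{if }1<\kappa<\sqrt2,\\[2pt]
\sqrt d & \text{if }\kappa>\sqrt2 .
\end{cases}
\]
If the fits instead use $L_\alpha$ with $\alpha=8\kappa^2\log d$, then $\beta^*\asymp s^{1/4}\sqrt{\log d}$ for every $\kappa>1$.
\end{theorem}

The proof occupies Sections \ref{sec:rules}--\ref{sec:above}.

\subsection{Reduction of the Three Rules to Magnitudes}\label{sec:rules}

\begin{lemma}\label{lem:score}
Let $K=2\kappa^2$. Let $i$ and $j$ be active features at stationary points of $L_\alpha$, possibly for different libraries and data. If $|\mu_i|\ge K\max\{|\mu_j|,\sqrt\alpha\}$, then each of the three scores of $i$ exceeds that of $j$ by at least one.
\end{lemma}

\begin{proof}
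With $w_i=\gamma_i/(\alpha v_i)$, stationarity gives
\[
\mu_i^2=\frac{\alpha v_iw_i^2}{1+w_i},\qquad \Sigma_{\xi,ii}=\frac{\alpha v_iw_i}{1+w_i},\qquad \frac{\mu_i^2}{\Sigma_{\xi,ii}}=w_i .
\]
Put $X=\max\{\mu_j^2/\alpha,1\}$. Then $w_i\ge\mu_i^2/(\alpha\kappa^2)\ge4\kappa^2X$, while $w_j\le\mu_j^2/\alpha+1\le2X$. So $w_i-w_j\ge2\kappa^2$ and $\log\Sigma_{\xi,ii}-\log\Sigma_{\xi,jj}\ge-\log\kappa^2$. This proves the claim for the L and MAP scores. For the M score it is immediate.
\end{proof}

Hence, for any $R\ge\sqrt\alpha$, there is a threshold that deletes every feature with $|\mu_i|\le R$ and keeps every feature with $|\mu_i|\ge KR$. This gives a sufficient condition for recovery.

\begin{quote}
$(\ast)$ Suppose $R\ge\sqrt\alpha$ and $\beta\ge(K+1)R$. If every stationary point for $\Theta$, and every stationary point for $\Theta_S$, has $\|\mu-\xi\|_\infty\le R$, then every run with this threshold returns $S$.
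\end{quote}

Indeed, the first fit deletes exactly the complement of $S$, and the next deletes nothing.

For $\alpha=8\kappa^2\log d$, Lemma \ref{lem:vi} applies on $\mathcal E$ to both $\Theta$ and $\Theta_S$. It gives $(\ast)$ with $R=\sqrt\alpha+16\kappa^2\alpha\sqrt s/\beta$, once $\beta$ is a large multiple of $\sqrt\alpha\,s^{1/4}$. So $\beta^*\lesssim s^{1/4}\sqrt{\log d}$ in that case.

Conversely, for any $\alpha\ge1$, take the null-hub example with $\beta^2=\varepsilon\alpha\sqrt s/(16K+36)$, and assume \eqref{eq:F}. In every fit that contains the hub and has all leaves active, Lemma \ref{lem:star} gives
\[
|\mu_0|\ge(4K+9)\beta-9\beta=4K\beta .
\]
By Lemma \ref{lem:score} the hub then outscores every leaf. So no threshold deletes the hub while keeping the leaves, at any depth of the recursion.

Condition \eqref{eq:F} holds with high probability if $\alpha=8\kappa^2\log d$, and this completes the last part of Theorem \ref{thm:main}. It also holds with high probability if $\alpha=1$ and $s\ge\log^2d$. For smaller $s$ we use \eqref{eq:info}. Thus, for $\alpha=1$ and every $\kappa>1$,
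\begin{equation}\label{eq:low}
\beta^*\gtrsim\sqrt{\log d}+s^{1/4}.
\end{equation}

\subsection{Condition Number below $\sqrt2$}

Without inflation, ARD may activate of order $d$ null features, so the error $\|\mu-\xi\|$ can be of order $\sqrt d$. We need to know that this error does not concentrate on one coordinate.

\begin{proposition}\label{prop:below}
Let $\kappa<\sqrt2$ and $\delta=\kappa^{-2}-1/2$. Then $L_1$ has exactly one stationary point, and $\mu$ is a $\delta^{-1}$-Lipschitz function of $y$. If $\beta\ge144\delta^{-2}$, then $\|\E\mu-\xi\|\lesssim\sqrt s/\beta$.
\end{proposition}

The proof is in Appendix A. The bound on the bias does not involve $d$, because the effects of the null features cancel under the reflection $\nu\mapsto-\nu$.

An $\ell$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $t$ with probability at most $2e^{-t^2/(2\ell^2)}$ \cite[Theorem 5.6]{blm}. Apply this to each coordinate of $\mu$, for both $\Theta$ and $\Theta_S$. With probability at least $1-4/d$, both fits satisfy
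\[
\|\mu-\xi\|_\infty\lesssim\sqrt{\log d}+\sqrt s/\beta .
\]
So $(\ast)$ applies once $\beta$ is a large multiple of $\sqrt{\log d}+s^{1/4}$. Together with \eqref{eq:low}, this proves Theorem \ref{thm:main} for $\kappa<\sqrt2$.

\subsection{Condition Number above $\sqrt2$}\label{sec:above}

Every stationary point of $L_1$ has $\|\mu-b\|=\|Cz\|\le\kappa^2\sqrt d$, and the same holds for $\Theta_S$ with $b^S$ in place of $b$. So $(\ast)$ applies with $R=\kappa^2\sqrt d+\kappa\eta$, with probability at least $1-4/d$. This gives $\beta^*\lesssim\sqrt d$. The next proposition gives the matching lower bound, since an inactive feature is deleted by every rule.

\begin{proposition}\label{prop:above}
Let $\kappa>\sqrt2$. There are a library and a vector $\xi$, whose only nonzero entry is $\xi_0\gtrsim\sqrt d$, such that with high probability $L_1$ has a local minimizer with $\gamma_0=0$.
\end{proposition}

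\begin{proof}
\emph{A block with two local minimizers.} Fix $2<\varrho<\kappa^2$. Let $J=\one\one^T/p$, and let $B_0=(I+(\varrho-1)J)^{-1/2}$ be a library with $p$ columns. For data with $b=t\one$ and variances $\gamma=x\one$, we have $A=(I-J)/(1+x)+J/(\varrho+x)$ and $z=t\one/(\varrho+x)$. Hence
\[
\frac{\partial L_1}{\partial\gamma_i}=\frac{\Phi(x)-t^2}{(\varrho+x)^2},\qquad
\Phi(x)=\Bigl(1-\frac1p\Bigr)\frac{(\varrho+x)^2}{1+x}+\frac{\varrho+x}p .
\]
The function $\Phi$ is convex and tends to infinity. Also $\Phi'(0)=(1-1/p)\varrho(2-\varrho)+1/p$, and we fix $p$ so large that this is negative. Choose $t>0$ with $\min_{x\ge0}\Phi<t^2<\Phi(0)$. At $\gamma=0$ all partial derivatives are positive, so this point is a local minimizer.

Let $x_*$ be the larger root of $\Phi=t^2$. At $\gamma=x_*\one$ the gradient vanishes. The Hessian there has entries $2z_iz_jA_{ij}-A_{ij}^2$, so it equals $2cA-A\circ A$, where $c$ is the common diagonal entry of $A$ and $\circ$ is the entrywise product. Its eigenvalue on $\one$ is $\Phi'(x_*)/(\varrho+x_*)^2>0$. On $\one^\perp$, the eigenvalue of $A$ is $1/(1+x_*)>c$, and that of $A\circ A$ is at most $c^2$. So the Hessian is positive definite.

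By the implicit function theorem, both local minimizers persist, with different values of $\one^Tz$, for data in an open ball $U\subset\R^p$. We take $U$ disjoint from $-U$.

\emph{Two selections.} Append a zero row to $B_0$ to obtain $B$, and put $u=\epsilon B\one+\varrho^{-1/2}e_{p+1}$. At $\epsilon=0$, the matrix $[B\ u]$ has two singular values equal to $\varrho^{-1/2}\in(\kappa^{-1},1)$ and all others equal to one. Only the first two depend on $\epsilon$. Fix $\epsilon>0$ so small that they stay in $[\kappa^{-1},1]$.

For data $y\in\R^{p+1}$ and a local minimizer for the library $B$, define
\[
f=u^T\Sigma_y^{-1}y=\epsilon\one^Tz+\varrho^{-1/2}y_{p+1}.
\]
We make two measurable selections $\gamma^\pm(y)$ of local minimizers, with values $f^\pm(y)$. On $U\times\R$ they are the two minimizers above, ordered so that $f^+>f^-$. The objective is even in $y$, so on $(-U)\times\R$ we may put $\gamma^\pm(y)=\gamma^\mp(-y)$. Elsewhere both equal a global minimizer, chosen measurably and evenly in $y$.

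Then $f^+\ge f^-$, $f^+(-y)=-f^-(y)$ and $|f^\pm(y)|\le\|y\|$. For a standard Gaussian vector $g$ it follows that $\E f^+(g)=-\E f^-(g)>0$. Gaussian expectations are continuous in the mean, so some $t_0>0$ satisfies
\begin{equation}\label{eq:straddle}
\E f^-(g+t_0u)<0<\E f^+(g+t_0u).
\end{equation}

\emph{The library.} Take $n=\lfloor d/(2p)\rfloor$ copies of $B$ on disjoint sets of rows. Add the hub $\theta_0=n^{-1/2}(u,\dots,u)$, and pad. Apart from the padding, this library is $I_n\otimes[B\ u]$ multiplied on the right by an isometry. So its singular values lie in $[\kappa^{-1},1]$. Put $\xi_0=t_0\sqrt n$. The blocks then receive independent data $y_l=g_l+t_0u$.

When $\gamma_0=0$ the blocks decouple, and $z_0=n^{-1/2}\sum_lf_l$. By \eqref{eq:straddle}, with high probability $\sum_lf^-(y_l)<0<\sum_lf^+(y_l)$, and also $\max_l\|y_l\|\le n^{1/4}$. Switch the blocks from $\gamma^-$ to $\gamma^+$ one at a time. At some stage $|\sum_lf_l|\le2n^{1/4}$, and then
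\[
z_0^2\le4n^{-1/2}<\kappa^{-2}\le c_0 .
\]
Give the padding its optimal variances. The resulting point is a local minimizer on the face $\gamma_0=0$, and $\partial L_1/\partial\gamma_0>0$ there. It is therefore a local minimizer of $L_1$.
\end{proof}

\subsection{Global Maximization of the Evidence}

Proposition \ref{prop:above} selects an unfavorable local minimizer. For larger condition numbers the same loss occurs at the best one.

\begin{theorem}\label{thm:global}
There is an absolute constant $\kappa_0$ with the following property. For all large $d$ there are a library with singular values in $[\kappa_0^{-1},1]$ and a vector $\xi$, whose only nonzero entry is $\xi_0\gtrsim\sqrt d$, such that for any sequence $R_d\to\infty$,
\[
\Pr\bigl(\text{every global minimizer of $L_1$ has }|\mu_0|\le R_d\bigr)\ge\tfrac12-o(1).
\]
For $\kappa\ge\kappa_0$, all three versions of STSBL have $\beta^*\asymp\sqrt d$ even when runs use only global minimizers.
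\end{theorem}

The proof is in Appendix B. It constructs a block of features for which noise with a certain nonzero mean has greater expected maximal log evidence than centered noise. An error in the hub coefficient supplies such a mean to every block at once. The global fit therefore misestimates the hub by order $\sqrt d$, in a direction chosen by the noise.

\subsection{Restricted Isometry}\label{sec:rip}

If the bound on the condition number is replaced by a restricted isometry condition, thresholding can fail at \emph{every} stationary point, and hence for every initialization.

\begin{proposition}\label{prop:rip}
Let $0<\delta\le1/2$ and $k\ge1$, with $\delta^2d/k\to\infty$. There is a $d\times d$ library with $(1-\delta)\|x\|\le\|\Theta x\|\le(1+\delta)\|x\|$ for all $k$-sparse $x$, and with the following property. If the only nonzero coefficient is $\xi_0=\frac{\delta}{10}\sqrt{(d-1)/k}$, then with probability at least $0.49-o(1)$ every stationary point of $L_1$ has $\gamma_0=0$.
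\end{proposition}

The proof is in Appendix C. On the same library, selecting the largest $|\theta_j^Ty|$ finds this feature with high probability once $\xi_0$ is a large multiple of $\sqrt{\log d}$.

\section{Comparison}\label{sec:comp}

Table \ref{tab} collects the results.

\begin{table}[h]
\centering
\begin{tabular}{|l|l|c|}
\hline
Method & Range & Order of $\beta^*$\\
\hline
ARDr, exponential prior & $\kappa>1$, $s>13/\varepsilon^2$ & $\infty$\\
ARDvi & $\kappa>1$ & $\sqrt{s\log d}$\\
M-, L-, MAP-STSBL & $1<\kappa<\sqrt2$ & $\sqrt{\log d}+s^{1/4}$\\
M-, L-, MAP-STSBL & $\kappa>\sqrt2$ & $\sqrt d$\\
\quad with global fits only & $\kappa\ge\kappa_0$ & $\sqrt d$\\
\quad with $\alpha=8\kappa^2\log d$ & $\kappa>1$ & $s^{1/4}\sqrt{\log d}$\\
ARDr, prior \eqref{eq:prior} & $\kappa>1$ & $\sqrt{\log d}$\\
Best possible & $\kappa>1$ & $\sqrt{\log d}$\\
\hline
\end{tabular}
\caption{Minimal signal strength for fixed $\kappa$, large $d$ and $1\le s\le d/2$.}\label{tab}
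\end{table}

For orthogonal features, ARDvi and MAP-STSBL select the same terms after a change of parameter \cite{rudy}. For correlated features neither dominates. Thresholding needs a weaker signal when $\kappa<\sqrt2$ and $s$ is large. Inflation needs a weaker signal when $\kappa>\sqrt2$ and $s\log d\ll d$. The choice among the three thresholding scores affects only constants.

The two devices address different effects. Inflation stops the null features from acting together, while thresholding tolerates a much larger shrinkage bias. Used together they need $s^{1/4}\sqrt{\log d}$. By Theorem \ref{thm:barrier}(ii), no further use of inflation, pruning or nonincreasing priors can improve this for sign recovery by more than a factor of order $\sqrt{\log d}$.

\section{Discussion}\label{sec:disc}

For a fixed library, ARD converges to the true coefficients as the noise vanishes, so a small threshold eventually finds the support \cite{rudy}. Our results show how small the noise must be. In the worst case it must be polynomially smaller than thresholded least squares requires, even though the library is well conditioned. The prior \eqref{eq:prior} removes this loss within the ARD framework, at the price of being improper and of requiring a bound on $\kappa$.

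These are worst case statements, and they do not predict the ranking of the methods on a particular library. We have not treated $\kappa=\sqrt2$. The constant $\kappa_0$ produced by our proof is very large. Between $\sqrt2$ and $\kappa_0$ we do not know whether global maximization, or a particular initialization, avoids the $\sqrt d$ requirement. The upper bounds assume full column rank and known noise variance. Extending them to learned variance, and to libraries that are themselves computed from noisy states, would bring them closer to the practice of system identification.

\section*{Appendix A: Proof of Proposition \ref{prop:below}}

Here $\alpha=1$. Following Wipf and Nagarajan \cite{wipf}, we view ARD as a Lasso whose weights depend on the solution. The new ingredient is a pair of bounds on how fast these weights change.

\emph{The weights.} Define $x(\gamma)$ by $x_i=\gamma_i\sqrt{c_i(\gamma)}$. We claim that this is a homeomorphism of $[0,\infty)^d$. A preimage of $x$ must have the same support as $x$. On that support it must be a critical point of
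\[
\log|C+\Gamma|+\sum_{i:\,x_i>0}x_i^2/\gamma_i .
\]
The determinant is a polynomial in $\gamma$ with positive coefficients. So this function is strictly convex and coercive in the variables $\log\gamma_i$, and it has exactly one critical point. The map is therefore a continuous bijection. It is proper because $x_i^2\ge\gamma_i^2/(\gamma_i+\kappa^2)$, which proves the claim.

Put $q_i(x)=\sqrt{c_i(\gamma(x))}$. By \eqref{eq:v}, $0<q_i\le\min\{1,1/x_i\}$ and $x_i^2\le\gamma_i$. We show that for all $x,x'\ge0$,
\begin{align}
(q(x)-q(x'))^T(x-x')&\ge-\tfrac12\|x-x'\|^2,\label{eq:mono}\\
\|q(x)-q(x')\|&\le\|\log(1+x)-\log(1+x')\|,\label{eq:loglip}
\end{align}
with logarithms taken entrywise. By continuity it suffices to work in the open orthant.

Let $Q=\diag(q)$ and $N=\frac12Q^{-1}(A\circ A)Q^{-1}$. The Schur product theorem and $A\preceq(I+\Gamma)^{-1}$ give $0\prec A\circ A\preceq(I+\Gamma)^{-1}Q^2$. Hence $0\prec N\preceq\frac12(I+\Gamma)^{-1}$. Since $\partial c_i/\partial\gamma_j=-A_{ij}^2$,
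\[
dq=-NQ\,d\gamma,\qquad dx=Q\,d\gamma+\Gamma\,dq=(N^{-1}-\Gamma)NQ\,d\gamma .
\]
Here $N^{-1}-\Gamma\succeq2I+\Gamma$. So $x(\gamma)$ is a local diffeomorphism, and $q(x)$ has Jacobian $-M$, where
\[
M=(N^{-1}-\Gamma)^{-1},\qquad 0\prec M\preceq(2I+\Gamma)^{-1}\preceq\tfrac12I .
\]
Integration along a segment gives \eqref{eq:mono}. Moreover, for any vector $k$,
\[
\|Mk\|^2\le\tfrac12k^TMk\le\sum_i\frac{k_i^2}{4+2x_i^2}\le\sum_i\frac{k_i^2}{(1+x_i)^2}.
\]
Integration along a path that is linear in $\log(1+x)$ gives \eqref{eq:loglip}.

\emph{Uniqueness.} Let $Z(\mu)$ be the set of vectors $z$ with $|z_i|\le q_i(|\mu|)$ and $z_i\mu_i=q_i(|\mu|)|\mu_i|$ for all $i$. A stationary point has $|\mu|=x(\gamma)$, $z\in Z(\mu)$ and $G\mu+z=\Theta^Ty$. For any $z\in Z(\mu)$ and $z'\in Z(\mu')$, \eqref{eq:mono} yields
\[
(z-z')^T(\mu-\mu')\ge\bigl(q(|\mu|)-q(|\mu'|)\bigr)^T(|\mu|-|\mu'|)\ge-\tfrac12\|\mu-\mu'\|^2 .
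\]
Since $G\succeq\kappa^{-2}I$, it follows that
\begin{equation}\label{eq:stable}
\delta\|\mu-\mu'\|\le\|(G\mu+z)-(G\mu'+z')\| .
\end{equation}
This proves that $\mu$, and hence $\gamma$, is unique, and that $\mu$ is $\delta^{-1}$-Lipschitz in $y$. A stationary point exists because $L_1$ is coercive.

\emph{The bias.} Let $D(\nu)=\mu-\xi$, $\bar D=\E D$ and $\zeta=D-\bar D$. By Gaussian concentration, $\E\zeta_i^4\lesssim1$.

Consider the reflected vector $\tilde\mu=\xi-D(\nu)$, which equals $-\mu$ off $S$. Write $q=q(|\mu|)$ and $\tilde q=q(|\tilde\mu|)$. Choose $\tilde z\in Z(\tilde\mu)$ with $\tilde z_j=-z_j\tilde q_j/q_j$ for $j\notin S$. Then
\[
G\tilde\mu+\tilde z=\Theta^T(\Theta\xi-\nu)+(z+\tilde z).
\]
Compare $\tilde\mu$ with the stationary point for the noise $-\nu$. By \eqref{eq:stable},
\[
\delta\|D(\nu)+D(-\nu)\|\le\|z+\tilde z\| .
\]
Off $S$ we have $|z_j+\tilde z_j|\le|q_j-\tilde q_j|$, and on $S$ we have $|z_i+\tilde z_i|\le q_i+\tilde q_i$. The vectors $|\mu|$ and $|\tilde\mu|$ differ only on $S$. So \eqref{eq:loglip} gives $\|z+\tilde z\|\le\|w\|$, where $w\in\R^S$ has entries
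\[
w_i=q_i+\tilde q_i+\Bigl|\log\frac{1+|\xi_i+D_i|}{1+|\xi_i-D_i|}\Bigr| .
\]

We bound $w_i$ using $|\log(t/t')|\le|t-t'|/\sqrt{tt'}$. If $|D_i|\le\beta/2$, then both $|\xi_i\pm D_i|$ are at least $\beta/2$, and $w_i\le4(1+|D_i|)/\beta$. If $|D_i|>\beta/2$, then at least one of them is at least $\beta$, and
\[
w_i\le2+2|D_i|/\sqrt\beta\le6|D_i|/\sqrt\beta .
\]
In this second case, either $|\bar D_i|\ge|\zeta_i|$ and $w_i\le12|\bar D_i|/\sqrt\beta$, or $|\zeta_i|>\beta/4$ and $w_i\le12|\zeta_i|\le48\zeta_i^2/\beta$. In all cases,
\[
w_i\le\frac{4+4|\zeta_i|+48\zeta_i^2}{\beta}+\frac{12|\bar D_i|}{\sqrt\beta}.
\]
Since $\nu$ and $-\nu$ have the same law,
\[
2\delta\|\bar D\|\le\E\|w\|\le O(\sqrt s/\beta)+12\|\bar D\|/\sqrt\beta .
\]
For $\beta\ge144\delta^{-2}$ the last term is at most $\delta\|\bar D\|$, and the bound on the bias follows. \qed

\section*{Appendix B: Proof of Theorem \ref{thm:global}}

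For a library $B$, let $\psi_B(y)=\min_\gamma L_1(\gamma)$. This function is even and satisfies $0\le\psi_B(y)\le\|y\|^2$. Below, $g$ and $g_l$ denote standard Gaussian vectors of the appropriate dimension.

\emph{Step 1: a block that prefers shifted noise.} Let $v\in\R^k$ be a unit vector. Let the columns $a_1,\dots,a_p$ of $B_0$ be a $(1/k)$-net of the set of unit vectors within $30^\circ$ of $v$. We claim that for large $k$,
\begin{equation}\label{eq:prefer}
\E\psi_{B_0}(g+4\sqrt k\,v)<\E\psi_{B_0}(g).
\end{equation}

Except with probability exponentially small in $k$, the vector $y=g+4\sqrt k\,v$ lies within $30^\circ$ of $v$ and has $\|y\|^2\le25k$. In that case some column satisfies $\|y-\|y\|a_i\|\le1$. Give this column the variance $\|y\|^2$ and the others variance zero. The identity
\begin{equation}\label{eq:var}
y^T(\Sigma+\gamma aa^T)^{-1}y=\min_x\ \bigl\{(y-xa)^T\Sigma^{-1}(y-xa)+x^2/\gamma\bigr\},
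\end{equation}
in which the minimizer is the posterior mean, shows that $\psi_{B_0}(y)\le\log(1+25k)+2$. So the left side of \eqref{eq:prefer} is at most $\log k+O(1)$.

With probability tending to one, $y=g$ lies within $15^\circ$ of $v^\perp$ and has $\|y\|^2\ge k/2$. Put $e=y/\|y\|$, and let $w\perp e$ be a unit vector within $15^\circ$ of $v$. Every column is within $45^\circ$ of $w$, so $(a_i^Tw)^2\ge(a_i^Te)^2$. For any $\gamma$, write $Q=y^T\Sigma_y^{-1}y$. By the Cauchy--Schwarz inequality,
\[
w^T\Sigma_yw\ge e^T\Sigma_ye\ge\|y\|^2/Q .
\]
Now $|\Sigma_y|$ equals $\|y\|^2/Q$ times the determinant of the compression of $\Sigma_y$ to $e^\perp$. That compression dominates the identity, so its determinant is at least $w^T\Sigma_yw$. Hence
\[
L_1\ge2\log(\|y\|^2/Q)+Q\ge2\log\|y\|^2 .
\]
So the right side of \eqref{eq:prefer} is at least $(2-o(1))\log k$. Fix $k$ such that \eqref{eq:prefer} holds.

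\emph{Step 2: full rank.} Let $B_\epsilon$ have the columns $(a_i,\epsilon e_i)\in\R^{k+p}$. For data $(y,y')$, every minimizer satisfies $\log(1+\gamma_i)\le\|y\|^2+\|y'\|^2$, uniformly in $\epsilon$. So $\psi_{B_\epsilon}(y,y')\to\psi_{B_0}(y)+\|y'\|^2$ as $\epsilon\to0$. By dominated convergence we can fix $\epsilon>0$ such that the continuous even function
\[
F_0(t)=\E\psi_{B_\epsilon}\bigl(g+t(v,0)\bigr)
\]
satisfies $F_0(4\sqrt k)<F_0(0)$.

\emph{Step 3: quadratic growth.} The function $H(\omega)=\min_{t\ge0}\{F_0(t)+\omega t^2\}$ is concave on $\omega>0$, and $H(\omega)<F_0(0)$ for small $\omega$. A concave function has a second order expansion at almost every point, by Alexandrov's theorem. Fix such a small $\omega$, with a minimizer $t_*$. Then $t_*>0$ and $H'(\omega)=t_*^2$.

There are therefore $h_0,K_0>0$ such that, for all $t\ge0$ and $|h|\le h_0$,
\[
F_0(t)+\omega t^2\ge H(\omega+h)-ht^2\ge H(\omega)+h(t_*^2-t^2)-K_0h^2 .
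\]
Maximizing over $h$ bounds the excess over $H(\omega)$ from below by
\[
\min\bigl\{(t^2-t_*^2)^2/(4K_0),\ h_0|t^2-t_*^2|/2\bigr\}.
\]
Since $|t^2-t_*^2|\ge\max\{t_*|t-t_*|,(t-t_*)^2\}$, this is at least a constant times $(t-t_*)^2$.

Append a zero row to $B_\epsilon$ to obtain $B$, and put $u=(v,0,\sqrt\omega)$. Write $\psi=\psi_B$. Then $F(t):=\E\psi(g+tu)=F_0(t)+\omega t^2+1$, so for some $\chi>0$,
\begin{equation}\label{eq:growth}
F(t)\ge F(t_*)+\chi(t-t_*)^2\qquad(t\ge0).
\end{equation}
The matrix $[B\ u]$ has full column rank. Let $\kappa_0$ be its condition number. Multiplying $B$ and $u$ by a common constant leaves $\psi$ unchanged and only rescales $t$. So we may assume that the singular values lie in $[\kappa_0^{-1},1]$.

\emph{Step 4: the library.} As in Proposition \ref{prop:above}, take $n=\lfloor d/(2p)\rfloor$ copies of $B$, the hub $\theta_0=n^{-1/2}(u,\dots,u)$, and padding. Put $\xi_0=t_*\sqrt n$ and $M_n(t)=\sum_{l=1}^n\psi(g_l+tu)$. The padding contributes a separate additive term to $L_1$, which we omit.

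Setting $\gamma_0=0$ shows that $\min L_1\le M_n(t_*)$. Now consider a global minimizer, and let $\Sigma$ be $\Sigma_y$ with the hub term removed. By \eqref{eq:var} and the matrix determinant lemma,
\[
L_1\ge\log|\Sigma|+(y-\mu_0\theta_0)^T\Sigma^{-1}(y-\mu_0\theta_0)+\log(1+\gamma_0\theta_0^T\Sigma^{-1}\theta_0).
\]
The first two terms sum to at least $M_n(t_*-\mu_0/\sqrt n)$. Also $\theta_0^T\Sigma^{-1}\theta_0\ge\kappa_0^{-2}$ by \eqref{eq:v}, and $\gamma_0\ge\mu_0^2$ by \eqref{eq:stat}. Therefore
\begin{equation}\label{eq:hub}
\log(1+\mu_0^2/\kappa_0^2)\le M_n(t_*)-\inf_{t\in\R}M_n(t).
\end{equation}
The processes $M_n(t)$ and $M_n(-t)$ have the same law. So with probability at least $1/2$, the infimum over $\R$ equals the infimum over $t\ge0$. To prove the first assertion it remains to show that
\begin{equation}\label{eq:tight}
M_n(t_*)-\inf_{t\ge0}M_n(t)\quad\text{is bounded in probability.}
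\end{equation}

\emph{Step 5: proof of \eqref{eq:tight}.} We use the usual peeling argument for $M$-estimators \cite[Section 5.8]{vaart}. The last row of $B$ is zero, so $\psi(y)$ is at least the square of the last coordinate of $y$. By the law of large numbers there is a constant $T>t_*$ such that, with high probability, $M_n(t)>M_n(t_*)$ for all $t\ge T$.

The function $\psi$ is a minimum of functions whose gradients at $y$ have norm at most $2\|y\|$. So $t\mapsto\psi(g+tu)$ is absolutely continuous, with derivative bounded by $2(\|g\|+|t|)$. Thus $Y_n=M_n-nF$ is the integral of a sum of $n$ independent centered variables, whose variances are bounded on $[0,T]$. It follows that
\[
\E\sup_{t\in[0,T],\ |t-t_*|\le\rho}|Y_n(t)-Y_n(t_*)|\lesssim\rho\sqrt n .
\]

Suppose that $M_n(t)\le M_n(t_*)$ for some $t\in[0,T]$ with $\rho/2<|t-t_*|\le\rho$. By \eqref{eq:growth}, the supremum above is then at least $\chi n\rho^2/4$. This has probability $O(1/(\rho\sqrt n))$. Summing over $\rho=2^jR/\sqrt n$, $j\ge1$, gives a total of $O(1/R)$. On the remaining interval $|t-t_*|\le R/\sqrt n$, the difference $M_n(t_*)-M_n(t)$ is at most the corresponding supremum, whose mean is $O(R)$. Since $R$ is arbitrary, \eqref{eq:tight} follows.

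\emph{Step 6: failure of thresholding.} Take $R_d=\sqrt{\log d}/(2\kappa_0^2)$. With high probability some padding column has $|\mu_j|\ge\sqrt{\log d}$, and its score is the same in every fit. If $|\mu_0|\le R_d$, then either the hub is inactive or, by Lemma \ref{lem:score}, this column outscores it. Any threshold that keeps the hub after the first fit therefore keeps this null column in all later fits. So recovery fails with probability at least $1/2-o(1)$, for every threshold. The matching upper bound is in Section \ref{sec:above}. \qed

\section*{Appendix C: Proof of Proposition \ref{prop:rip}}

Let $n=d-1$ and $\epsilon=\delta/\sqrt k$. Take the columns $\theta_0=e_0$ and $\theta_j=e_j+\epsilon e_0$ for $1\le j\le n$. For $k$-sparse $x$ we have $\|\Theta x-x\|\le\epsilon\sqrt k\|x\|=\delta\|x\|$. The observations $y_1,\dots,y_n$ are standard Gaussian, and $y_0=\epsilon\sqrt n/10+\nu_0$.

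Put $\pi_j=\gamma_j/(1+\gamma_j)$. Factor the marginal likelihood into the law of $y_1,\dots,y_n$ and the conditional law of $y_0$. This gives
\[
L_1=\sum_{j\ge1}\bigl((1-\pi_j)y_j^2-\log(1-\pi_j)\bigr)+\log V+\frac{X^2}V,
\]
where $V=1+\gamma_0+\epsilon^2\sum_j\pi_j$ and $X=y_0-\epsilon\sum_j\pi_jy_j$.

Suppose that a stationary point has $\gamma_0>0$. Then $V=X^2$, and stationarity in $\pi_j$ gives
\[
\pi_j=\pi(y_j,t),\qquad \pi(x,t):=1-\frac1{\max\{1,x^2+tx\}},\qquad t=\frac{2\epsilon}X .
\]
The product $x\pi(x,t)$ is nondecreasing in $t$, and $t$ has the sign of $X$. So $X_0:=y_0-\epsilon\sum_jy_j\pi(y_j,0)$ satisfies
\[
X_0^2\ge X^2\ge\epsilon^2\sum_j\pi_j .
\]

We bound the last sum from below, uniformly over such stationary points. Since $|X|\ge1$, we have $|t|\le1$, and so $\pi_j\ge1/2$ whenever $|y_j|\ge2$. With high probability this gives $\sum_j\pi_j\ge n/50$, and hence $|t|\le2\sqrt{50/n}$. The function $\pi(x,\cdot)$ is $|x|$-Lipschitz. For a standard Gaussian scalar $g$,
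\[
\E\pi(g,0)=0.1506\ldots,\qquad \E\,g\pi(g,0)=0,\qquad \E\,g^2\pi(g,0)^2=0.3332\ldots
\]
By the law of large numbers, $\sum_j\pi_j\ge0.15\,n$ with high probability.

Outside an event of vanishing probability, a stationary point with $\gamma_0>0$ can therefore exist only if $|X_0|\ge\epsilon\sqrt{0.15\,n}$. Since $\epsilon\sqrt n\to\infty$, the central limit theorem shows that $X_0/(\epsilon\sqrt n)$ converges in law to $\mathcal N(0.1,\,0.3332\ldots)$. This law gives probability greater than $0.49$ to the interval $(-\sqrt{0.15},\sqrt{0.15})$. \qed

\end{document}
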